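\documentclass[3p]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\K{\mathcal{K}}
\newcommand\A{\mathcal{A}}
\newcommand\Dc{\mathcal{D}}
\newcommand\Tc{\mathcal{T}}
\newcommand\eps{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Uniform weak attractivity of the diagonal and criteria for existence of equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A semiflow is called intermittently contractive if any two trajectories reduce their distance by a fixed factor at some moment of a fixed time window. This is a scale-free form of uniform weak attractivity of the diagonal. In discrete time it is known to force a fixed point. We settle the question in continuous time. A continuous intermittently contractive semiflow on a Banach space has a stable, uniformly globally attractive equilibrium if the space is finite-dimensional, or if the measure of the set of contraction moments has a positive lower bound. The latter condition is sharp: if the bound may decay, however slowly, as the initial distance tends to zero, then even a practically uniformly globally asymptotically stable $C^\infty$ differential equation in a Hilbert space need not have an equilibrium. For continuous systems with disturbances, a non-coercive incremental Lyapunov function yields a unique attractive periodic response to each periodic disturbance. With several commuting modes, finite dimension no longer suffices. We construct finitely many commuting complete real-analytic vector fields without zeros in the plane, such that every pair of points is contracted by one of their time-one maps, by a factor as small as we please. As a consequence, Austin's conjecture on commuting contractive families fails on every Banach space of dimension at least two.
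\end{abstract}

\end{frontmatter}

\section{Introduction}

Stability theory usually starts from a known equilibrium. In observer design, synchronization and the analysis of forced oscillations the steady state is not known in advance, and one compares trajectories with each other instead \cite{LoS98,Ang02,RWM13}. The existence of a steady state is then a conclusion of the theory. For contractive systems it comes from the Banach fixed point theorem.

It is natural to ask how little has to be known about pairs of trajectories. For convergence to a \emph{bounded} set an answer was given by Mironchenko \cite{Mir17}. A set is uniformly globally weakly attractive if trajectories visit each of its neighborhoods within a time which is uniform with respect to the initial distance; they may leave again afterwards. It is shown in \cite{Mir17} that a robustly forward complete system with a bounded set of this kind is practically uniformly globally asymptotically stable (pUGAS). For linear semigroups, uniform weak attractivity of the origin is even equivalent to exponential stability. The nonlinear counterpart of the last statement concerns an \emph{unbounded} set, the diagonal. Suppose that there are $\tau>0$ and $\lambda\in(0,1)$ with
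\begin{equation}\label{eq:IC}
\min_{0\le t\le\tau}\|\phi(t,x)-\phi(t,y)\|\le\lambda\|x-y\|\qquad\text{for all }x,y .
\end{equation}
Does the system have an equilibrium?

In discrete time this question is the generalized Banach contraction conjecture \cite{JSS99}. The answer is affirmative in every complete metric space. It was obtained for continuous maps in \cite{MRS02}, and for arbitrary maps in \cite{MeS02,Arv03}. We are not aware of an earlier answer in continuous time.

\textit{We prove that for a continuous semiflow on a Banach space, \eqref{eq:IC} yields a stable and uniformly globally attractive equilibrium if the space is finite-dimensional, or if the moments of contraction fill a set of measure at least $\eta>0$}, with $\eta$ independent of $x,y$. In general the answer is negative: \textit{there is a pUGAS differential equation in a Hilbert space, with a $C^\infty$ right-hand side, which satisfies \eqref{eq:IC} and has no equilibrium}. In this example the lower bound for the measure may decay arbitrarily slowly as $\|x-y\|\to0$, so the sufficient condition is sharp. The right-hand side is necessarily not Lipschitz on bounded sets.

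The main source of uniform weak attractivity is a non-coercive Lyapunov function \cite{MiW19a,MiW19b,Mir17}. In these works the equilibrium or the target set is given. \textit{We show that for continuous systems with disturbances a non-coercive incremental Lyapunov function produces the steady state}: each periodic disturbance has a unique periodic response, which attracts bounded sets uniformly. No compactness and no bound on reachability sets is assumed.

Austin \cite{Aus05} conjectured that the discrete-time theorem extends to several commuting modes. The conjecture says that commuting continuous self-maps $F_1,\dots,F_n$ of a complete metric space have a common fixed point, provided that every pair of points is contracted by a factor $\lambda<1$ by at least one $F_i$. He proved this for $n=2$, for compact spaces, and for uniformly continuous maps of bounded spaces. Mili\'cevi\'c \cite{Mil15} proved it for $n=3$ and $\lambda<10^{-23}$. \textit{We show that for a suitable $n$ and every $\lambda$ it fails for the time-one maps of commuting real-analytic vector fields in the Euclidean plane}. For complete $C^1$ vector fields, dimension two is minimal.

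Counterexamples for non-commuting maps were built in \cite{Aus05,Mil14} on specially designed metric spaces. As in \cite{Mil14}, we work with a sequence of sets which are made ever smaller. Here, however, the space and its norm are prescribed, and all its pairs of points have to be contracted. We achieve this by a change of coordinates.

\subsection{Notation}

We write $\R_+:=[0,\infty)$ and $\N:=\{1,2,\dots\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue measure of a set. The distance from $x$ to a set $\A$ is $\|x\|_\A$. The classes $\K$, $\K_\infty$, $\mathcal{KL}$ are the usual ones, and $(e_n)_{n\in\N}$ is the standard basis of $\ell^2$. Smooth means $C^\infty$ in the sense of Fr\'echet. We fix a smooth nondecreasing $\theta:\R\to[0,1]$ with $\theta=0$ on $(-\infty,0]$, $\theta>0$ on $(0,\infty)$ and $\theta=1$ on $[1,\infty)$.

\section{Preliminaries}

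Throughout, $X$ is a real Banach space. We consider systems $\Sigma=(X,\Dc,\phi)$ in the sense of \cite{Mir17}. Thus $\Dc$ is a set of disturbances on $\R_+$ which is closed under shifts and concatenation, and $\phi:\R_+\times X\times\Dc\to X$ is a causal map with
\[
\phi(0,x,d)=x,\qquad \phi(t+s,x,d)=\phi\big(s,\phi(t,x,d),d(t+\cdot)\big).
\]
We call $\Sigma$ \emph{continuous} if $(t,x)\mapsto\phi(t,x,d)$ is continuous for each $d\in\Dc$. A system without disturbances is called a \emph{semiflow} and is written $\phi(t,x)$.

\begin{definition}
A semiflow is \emph{robustly forward complete (RFC)} if $\phi$ is bounded on bounded subsets of $\R_+\times X$. It is \emph{pUGAS} if $\|\phi(t,x)\|\le\beta(\|x\|,t)+c$ for some $\beta\in\mathcal{KL}$, $c>0$ and all $t,x$. A set $\A\subset X$ is called
\begin{enumerate}[label=(\roman*)]
\item \emph{uniformly stable}, if for each $\eps>0$ there is $\delta>0$ such that $\|x\|_\A\le\delta$ implies $\|\phi(t,x)\|_\A\le\eps$ for all $t\ge0$;
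\item \emph{uniformly globally weakly attractive}, if for all $r,\eps>0$ there is $T$ such that $\|x\|_\A\le r$ implies $\|\phi(t,x)\|_\A\le\eps$ for some $t\le T$;
\item \emph{uniformly globally attractive (UGATT)}, if (ii) holds with ``for all $t\ge T$'' in place of ``for some $t\le T$'';
\item \emph{UGAS}, if $\|\phi(t,x)\|_\A\le\beta(\|x\|_\A,t)$ for some $\beta\in\mathcal{KL}$ and all $t,x$.
\end{enumerate}
\end{definition}

We need the following parts of \cite[Theorem 3.1, Proposition 4.1, Theorem 4.2]{Mir17}.

\begin{proposition}\label{prop:Mir}
Let a bounded set $\A$ be uniformly globally weakly attractive for a continuous semiflow $\phi$. If $\phi$ is RFC, then it is pUGAS. If $\A$ is uniformly stable, then it is UGATT, and it is UGAS if and only if $\phi$ is RFC.
\end{proposition}

\begin{definition}
A semiflow is \emph{intermittently contractive} if there are $\tau>0$ and $\lambda\in(0,1)$ such that the set
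\[
\Tc(x,y):=\{t\in[0,\tau]:\ \|\phi(t,x)-\phi(t,y)\|\le\lambda\|x-y\|\}
\]
is nonempty for all $x,y\in X$.
\end{definition}

By iteration, the distance is then reduced by the factor $\lambda^k$ at some time $t\le k\tau$. So the property says that the diagonal is uniformly globally weakly attractive for two copies of the system, with a time $T$ depending only on $r/\eps$.

The next observation reduces the search for equilibria to a search for periodic trajectories.

\begin{lemma}\label{lem:unique}
Let $\Sigma$ be continuous, let $d\in\Dc$, and assume that $\inf_{t\ge0}\|\phi(t,x,d)-\phi(t,y,d)\|=0$ for all $x,y$. For each $H>0$ there is at most one $H$-periodic trajectory corresponding to $d$. It is $h$-periodic for every $h>0$ with $d(h+\cdot)=d$. In particular, for a semiflow it is an equilibrium.
\end{lemma}

\begin{proof}
The distance between two such trajectories is continuous and periodic with infimum $0$, so it vanishes at some time. The trajectories coincide from then on, and by periodicity everywhere. If $d(h+\cdot)=d$, apply this to the trajectory and its shift by $h$.
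\end{proof}

\section{Criteria for existence of equilibria}

The aim of this section is the following result.

\begin{theorem}\label{thm:exist}
Let $\phi$ be a continuous intermittently contractive semiflow on $X$. Assume that one of the following conditions holds:
\begin{enumerate}[label=(\roman*)]
\item $\dim X<\infty$;
\item there is $\eta>0$ with $|\Tc(x,y)|\ge\eta$ for all $x,y\in X$.
\end{enumerate}
Then $\phi$ has a unique equilibrium. It is uniformly stable and UGATT. It is UGAS if and only if $\phi$ is RFC, which is always the case under (i).
\end{theorem}

For an intermittently contractive continuous semiflow put
\[
x(t):=\phi(t,0),\qquad R:=\frac1{1-\lambda}\max_{t\in[0,\tau]}\|x(t)\| .
\]
The triangle inequality gives
\begin{equation}\label{eq:ball}
t\in\Tc(y,0)\quad\Rightarrow\quad\|\phi(t,y)\|-R\le\lambda(\|y\|-R).
\end{equation}
Hence the closed ball of radius $R$ is uniformly globally weakly attractive, and Proposition~\ref{prop:Mir} yields

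\begin{lemma}\label{lem:pUGAS}
A continuous intermittently contractive RFC semiflow is pUGAS.
\end{lemma}

Under condition (ii) we do not know that trajectories are bounded. We show instead that one trajectory spends a fixed fraction of its time in arbitrarily small balls. The use of Ramsey's theorem at this point goes back to the discrete-time proof in \cite{MRS02}; see also \cite{Arv03}.

\begin{proposition}\label{prop:periodic}
Let $\phi$ be a continuous intermittently contractive semiflow with $|\Tc(x(a),x(b))|\ge\eta>0$ for all $a,b\ge0$. Then $\phi$ has a periodic trajectory.
\end{proposition}

\begin{proof}
Suppose that a closed set $I\subset\R_+$ contains $0$ and satisfies $|I\cap[a,a+\tau]|\ge\eta$ for all $a\in I$. Each $a\in I$ is then followed by a point of $I$ in $[a+\eta,a+\tau]$. So $I$ meets every closed interval of length $\tau$ in $\R_+$, and therefore
\begin{equation}\label{eq:window}
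|I\cap[b,b+2\tau]|\ge\eta\qquad\text{for all }b\ge0 .
\end{equation}
By \eqref{eq:ball} this applies to $I:=\{s:\|x(s)\|\le R\}$.

Let $s\in I$ and $k\in\N$. There is $t_0\le k\tau$ with $\|x(t_0+s)-x(t_0)\|\le\lambda^kR$. We apply \eqref{eq:window} to the set of all $t\ge0$ for which the same inequality holds at $t_0+t$, and obtain
\[
\big|\{t\in[k\tau,(k+2)\tau]:\ \|x(t+s)-x(t)\|\le\lambda^kR\}\big|\ge\eta .
\]
Let $T_n:=2\tau n$ and $c:=(\eta/2\tau)^2$. Since $|I\cap[0,T_n]|\ge\eta n$, Fubini's theorem provides $t_{k,n}\in[k\tau,(k+2)\tau]$ with
\[
\big|\{s\in[0,T_n]:\ \|x(t_{k,n}+s)-x(t_{k,n})\|\le\lambda^kR\}\big|\ge cT_n .
\]
Pass to a diagonal subsequence of $n$ along which $t_{k,n}\to t_k$ for every $k$. Let $B_k$ be the closed ball of radius $\lambda^k(R+1)$ around $x(t_k)$, and let $I_k:=\{s\ge0:x(s)\in B_k\}$. Along the subsequence,
\begin{equation}\label{eq:density}
\liminf_n\ |I_k\cap[0,T_n]|/T_n\ge c\qquad\text{for every }k .
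\end{equation}

Fix an integer $N>1/c$. By \eqref{eq:density}, among any $N$ of the balls $B_k$ two intersect. By Ramsey's theorem, infinitely many of them intersect pairwise. Their centers form a Cauchy sequence; let $x^*$ be its limit.

By \eqref{eq:density} again, two of the sets $I_k-1,\dots,I_k-N$ intersect. So there are $s_k\ge0$ and $m_k\in\{1,\dots,N\}$ with $x(s_k),x(s_k+m_k)\in B_k$. One value $m$ of $m_k$ occurs for infinitely many of the selected balls. Continuity of $\phi(m,\cdot)$ gives $\phi(m,x^*)=x^*$.
\end{proof}

We are now in a position to prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Under (i), $\phi$ is RFC by continuity, so $x(\cdot)$ is bounded by Lemma~\ref{lem:pUGAS}. There are times $t_k$ with $\|x(t_k+1)-x(t_k)\|\to0$. Any limit point $x^*$ of $(x(t_k))$ satisfies $\phi(1,x^*)=x^*$. Under (ii), Proposition~\ref{prop:periodic} provides a periodic point $x^*$. In both cases $x^*$ is the unique equilibrium by Lemma~\ref{lem:unique}, and it is uniformly globally weakly attractive.

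Let $\eps>0$. By continuity there is $\delta>0$ such that $\|y-x^*\|\le\delta$ implies $\|\phi(t,y)-x^*\|\le\eps$ for $t\in[0,\tau]$. Take such a $y$ and any $t\ge0$. Let $a$ be the last time in $[0,t]$ with $\|\phi(a,y)-x^*\|\le\delta$. If $a<t$, this distance equals $\delta$, and it is at most $\lambda\delta$ at some time in $(a,a+\tau]$. Hence $t\le a+\tau$, and $\|\phi(t,y)-x^*\|\le\eps$. Thus $x^*$ is uniformly stable, and Proposition~\ref{prop:Mir} gives the remaining claims.
\end{proof}

\begin{remark}\label{rem:Lip}
The conclusion also holds if an intermittently contractive RFC semiflow is generated by $\dot x=f(x)$ with $f$ Lipschitz on bounded sets. Indeed, $x(\cdot)$ is bounded by Lemma~\ref{lem:pUGAS}. By Gronwall's inequality there is $\eta>0$ such that, for pairs of points on this trajectory, a contraction by $\lambda$ persists as a contraction by $\sqrt\lambda$ for a time $\eta$. So Proposition~\ref{prop:periodic} applies with the constants $\sqrt\lambda$ and $\tau+\eta$.
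\end{remark}

\subsection{A non-coercive incremental Lyapunov function implies entrainment}

The following notion is the analogue for the diagonal of the Lyapunov functions in \cite{MiW19a,Mir17}.

\begin{definition}
A continuous $V:X\times X\to\R_+$ is a \emph{non-coercive incremental Lyapunov function} for $\Sigma$ if there are $\psi\in\K_\infty$ and $\alpha\in\K$ such that for all $x,y\in X$ and $d\in\Dc$
\[
V(x,y)\le\psi(\|x-y\|),\qquad
\liminf_{t\to+0}\frac{V(\phi(t,x,d),\phi(t,y,d))-V(x,y)}{t}\le-\alpha(\|x-y\|).
\]
\end{definition}

No relation between $\psi$ and $\alpha$ is required, so \eqref{eq:IC} need not hold.

\begin{theorem}\label{thm:LF}
Let a continuous system $\Sigma$ have a non-coercive incremental Lyapunov function, and let $d\in\Dc$ be $h$-periodic. Then there is a unique $h$-periodic trajectory $\bar x$ corresponding to $d$. It is Lyapunov stable, and for each $r>0$
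\begin{equation}\label{eq:entr}
\lim_{t\to\infty}\ \sup_{\|y-\bar x(0)\|\le r}\|\phi(t,y,d)-\bar x(t)\|=0 .
\end{equation}
If $d$ is constant, then $\bar x$ is an equilibrium.
\end{theorem}

\begin{proof}
Consider two trajectories with a common disturbance from $\Dc$. Let $\Delta(t)$ be their distance, with $\Delta(0)\le r$. Integrating the dissipation inequality we get
\[
\int_a^\infty\alpha(\Delta(t))\,dt\le\psi(\Delta(a))\qquad\text{for all }a\ge0 .
\]
Given $\rho>0$, the case $a=0$ shows that $\Delta(a)\le\rho$ for some $a\le\psi(r)/\alpha(\rho)+1$. From this time on the integral is at most $\psi(\rho)$. Hence for all $r,\eps,\delta>0$ there is $T(r,\eps,\delta)$, independent of the trajectories, with
\begin{equation}\label{eq:tail}
\big|\{t\ge T(r,\eps,\delta):\ \Delta(t)>\eps\}\big|\le\delta .
\end{equation}

Let $x(t):=\phi(t,0,d)$. Choose $H\in h\N$ with $H\ge T(2,1,h/3)+h$. The functions $x(\cdot+nH)$, $n\ge0$, are trajectories for the same disturbance $d$. By \eqref{eq:tail} there is $a\ge0$ such that $\|x(t+H)-x(t)\|\le1$ for all $t\ge a$ outside a set of measure at most $h/3$. We claim that
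\begin{equation}\label{eq:Leader}
\text{for each }n\ge0\text{ there is }a_n\in[a,a+h]\text{ with }\|x(a_n+nH)-x(a_n)\|\le2 .
\end{equation}
This is a version in measure of the induction used for contractions of Leader type \cite{Lea83}. The case $n=0$ is trivial. Given $a_n$, \eqref{eq:tail} shows that $\|x(t+H+nH)-x(t+H)\|\le1$ for all $t\ge a$ outside a set of measure at most $h/3$. Any point of $[a,a+h]$ outside both exceptional sets serves as $a_{n+1}$.

Let $y_k(s):=x(kH+s)$ for $s\in[0,H]$. Choose integers $k_1<k_2<\dots$ with $k_jH\ge a+h+T(2,2^{-j},2^{-j})$. By \eqref{eq:tail} and \eqref{eq:Leader}, for each $k\ge k_j$ we have $\|y_k-y_{k_j}\|\le2^{-j}$ outside a set of measure at most $2^{-j}$. We use this for $k=k_{j+1}$ and for $k=k_j+1$. By the Borel--Cantelli lemma there is $s$ for which $y_{k_j}(s)$ and $y_{k_j+1}(s)$ converge to the same point $x^*$. Continuity gives $\phi(H,x^*,d(s+\cdot))=x^*$. Thus $\bar x(t):=\phi(t+H-s,x^*,d(s+\cdot))$ is an $H$-periodic trajectory for $d$. By Lemma~\ref{lem:unique} it is the unique $h$-periodic one, and it is constant if $d$ is.

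Fix $r,\eps>0$. For $m\in\N$ let $A_m$ consist of all $b\in[0,h]$ for which
\[
\|y-\bar x(b)\|\le1/m,\quad t\in[0,2h]\quad\Rightarrow\quad\|\phi(t,y,d(b+\cdot))-\bar x(b+t)\|\le\eps .
\]
By continuity these sets cover $[0,h]$, so some $A_m$ has outer measure $\mu>0$. Let $\|y-\bar x(0)\|\le r$, and let $k\in\N$ satisfy $kh\ge T(r,1/m,\mu/2)$. By \eqref{eq:tail}, $\|\phi(t,y,d)-\bar x(t)\|\le1/m$ for some $t\in kh+A_m$. So this distance is at most $\eps$ on $[(k+1)h,(k+2)h]$, which proves \eqref{eq:entr}. Stability follows from \eqref{eq:entr} and continuous dependence on compact time intervals.
\end{proof}

\section{Sharpness of Theorem~\ref{thm:exist}}

Next we show that the constant $\eta$ cannot be replaced by any function of the distance which vanishes at zero.

\begin{theorem}\label{thm:Hilbert}
There is $c>0$ with the following property. For all $\lambda\in(0,1)$ and $\sigma\in\K$ there is a smooth $f:\ell^2\to\ell^2$ such that $\dot x=f(x)$ generates a pUGAS semiflow which is intermittently contractive with the constants $\lambda$ and $\tau=4$, and
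\[
|\Tc(x,y)|\ge\min\{c,\sigma(\|x-y\|)\}\qquad\text{for all }x,y\in\ell^2,
\]
but no trajectory has an $\omega$-limit point. In particular, there is no equilibrium.
\end{theorem}

All trajectories of the example follow one bounded curve, each with its own phase. The curve runs through infinitely many separated regions, according to a timetable which lets any two phases meet in each region. A change of coordinates then makes the regions very small. We begin with the timetable.

\begin{lemma}\label{lem:times}
There are pairwise disjoint closed sets $J_k\subset\R/\Z$ and numbers $\eta_1\ge\eta_2\ge\dots>0$ such that $|J_k\cap(J_k-v)|\ge\eta_k$ for all $k\in\N$ and $v\in\R/\Z$.
\end{lemma}

\begin{proof}
We proceed by induction and also ensure $|J_k|\le4^{-k}$. The complement $O$ of $J_1\cup\dots\cup J_{k-1}$ is open and $|O|>1/2$. So every $v$ is a difference of two points of $O$. By compactness there are finitely many points $a_i\in O$ and open arcs $U_i\subset O$ such that the arcs $U_i-a_i$ cover $\R/\Z$.

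Let $J$ be the union of the arcs $[a_i-\delta,a_i+\delta]$ and of a finite $\delta$-net in each $U_i$. Then $J-J=\R/\Z$. For small $\delta$, $J$ is a compact subset of $O$ with $|J|<4^{-k}$. Let $J_k$ be the closed $\eta_k$-neighborhood of $J$, with $\eta_k>0$ sufficiently small.
\end{proof}

Put $K_k:=\{r\ge k+2:\ r\bmod1\in J_k\}$. These sets are closed and disjoint, and they form a locally finite family. By Lemma~\ref{lem:times},
\begin{equation}\label{eq:meet}
r,r'>k-1\quad\Rightarrow\quad\big|\{t\in[3,4]:\ r+t\in K_k,\ r'+t\in K_k\}\big|\ge\eta_k .
\end{equation}

\subsection{An auxiliary semiflow}

We work in the Hilbert sum $X=\R\times Y$ with $Y=\ell^2\times\ell^2$, which is isometric to $\ell^2$. Its points are written $x=(s,z)$, $z=(\zeta,\xi)$. Choose a smooth curve $\xi^*:\R\to\ell^2$ with $\|\xi^*\|\le1$ and $\xi^*=e_k$ on $K_k$. Define
\[
\zeta^*(r):=4\sum_{n\in\N}\theta(n-r)\,\theta(3-n+r)\,e_n,\qquad\gamma:=(\zeta^*,\xi^*).
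\]
The curve $\zeta^*$ is smooth and globally Lipschitz, and its coordinates are nonnegative. The $n$-th coordinate equals $4$ if $n-r\in[1,2]$. At most three coordinates are nonzero, so $\|\gamma\|\le7$. For $r>0$ and $\zeta\in\ell^2$ let
\[
M(r,\zeta):=\sum_{n\in\N}\theta(n-r)\,\theta(\zeta_n),\qquad
g(r,\zeta):=\frac1{e^{-r}+\theta(M(r,\zeta))}-\frac1r .
\]
These functions are smooth, because $\theta(0)=\theta'(0)=0$ and all derivatives of $\theta$ are bounded. The function $M(\cdot,\zeta)$ is nonincreasing and tends to $0$ at infinity. Hence $\partial_rg\ge r^{-2}$, and $g(\cdot,\zeta)$ maps $(0,\infty)$ onto $\R$. So the equation $g(r,\zeta)=s$ defines a smooth function $r=r(x)$. Set
\[
w:=z-\gamma(r),\qquad u:=w/\sqrt{1+\|w\|^2}.
\]
The map $x\mapsto(r,u)$ is a diffeomorphism from $X$ onto $(0,\infty)\times\{u\in Y:\|u\|<1\}$. Let $\phi_0$ be the semiflow which in these coordinates is generated by
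\[
\dot r=1,\qquad\dot u=-ru .
\]

Call $x$ \emph{settled} if $\|w\|\le1/4$. A settled point has $\zeta_n\ge-1/4$ for all $n$, and $\zeta_n\ge15/4$ for some $n\ge r+1$. Hence $M(r,\zeta)\ge1$ and $s=g_0(r)$, where $g_0(r):=(e^{-r}+1)^{-1}-r^{-1}$ is increasing. In particular, settled points with $r\ge3$ have norm at most $8$. For $t\ge3$ every point $\phi_0(t,x)$ is of this kind, since its $u$-coordinate has norm at most $e^{-9/2}$.

For points $x,x'$ with coordinates $(r,u)$, $(r',u')$ let
\[
\varrho(x,x'):=\min\{1,\ |r-r'|+\|u-u'\|\}.
\]

\begin{lemma}\label{lem:base}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $x,x'$ are settled and $r,r'\ge\rho>0$, then $r(y)\ge\rho$ for all $y$ on the segment $[x,x']$.
\item For each $k\in\N$ there is $C_k>0$ such that $\min\{r,r'\}\le k$ and $t\in[3,4]$ imply
\[
\varrho(x,x')\le C_k\|x-x'\|,\qquad\|\phi_0(t,x)-\phi_0(t,x')\|\le C_k\,\varrho(x,x').
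\]
\item $\phi_0$ is RFC.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y=(s,\zeta,\xi)\in[x,x']$. One endpoint has weight at least $1/2$, so $\zeta_n\ge1$ for some $n\ge\rho+1$. Hence $g(\rho,\zeta)=g_0(\rho)\le s$, that is, $r(y)\ge\rho$.

(ii) As $\theta\ge0$ has a bounded second derivative, $(\theta')^2\le C\theta$ for some $C$. Thus $\|\nabla_\zeta M\|^2\le CM$. Moreover, $\partial_rM$ is bounded, and $\theta'(M)=0$ for $M\ge1$. So $\theta\circ M$ is globally Lipschitz, and $g+1/r$ is Lipschitz on $(0,b]\times\ell^2$ for each $b$.

Assume $r\le r'$ and $r\le k$. Then
\[
\frac{\min\{1,r'-r\}}{(k+1)^2}\le g(r',\zeta')-g(r,\zeta')=s'-s+g(r,\zeta)-g(r,\zeta'),
\]
and the right side is at most $\|x-x'\|$ times a constant depending on $k$. This gives the first estimate if $r'-r\ge1$. Otherwise we use in addition that $\gamma$ is Lipschitz on $[0,k+1]$ and that $w\mapsto u$ is Lipschitz.

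If $\varrho(x,x')=1$, the second estimate holds with the constant $16$. Otherwise $r,r'\le k+1$. For such values the map $(r,u)\mapsto(r+t,e^{-rt-t^2/2}u)$ is Lipschitz, uniformly in $t\in[3,4]$. It takes values in $[3,k+5]\times\{\|u\|\le e^{-9/2}\}$, and on this set $x$ is a Lipschitz function of its coordinates.

(iii) Assume that the points $x_i=(s_i,z_i)$ are bounded, whereas the points $(\tilde s_i,\tilde z_i):=\phi_0(t_i,x_i)$ tend to infinity in norm. We may assume $t_i<3$. We have
\begin{equation}\label{eq:z}
\tilde z_i=\gamma(r_i+t_i)+\mu_iw_i\qquad\text{with }\mu_i\in(0,1],
\end{equation}
so the $\tilde z_i$ are bounded. Since $s_i\le e^{r_i}-1/r_i$, the $r_i$ are bounded away from $0$. As $\tilde s_i\ge-1/r_i$, it follows that $\tilde s_i\to+\infty$. This forces
\begin{equation}\label{eq:M0}
r_i\to\infty,\qquad M(r_i+t_i,\tilde\zeta_i)\to0 .
\end{equation}
So for large $i$ the endpoints are not settled, that is, $\mu_i\|w_i\|>1/4$. Consequently $\mu_i$ and $e^{-r_it_i}$ are bounded away from $0$, and hence $t_i\to0$.

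Since the $s_i$ are bounded and $r_i\to\infty$, the numbers $M(r_i,\zeta_i)$ are bounded away from $0$ for large $i$. From $\theta(a)\le C\max\{a,0\}^3$ we get
\[
M(r,\zeta)\le C\|\zeta\|^2\sup_n\ \theta(n-r)\max\{\zeta_n,0\}.
\]
Thus there are $\delta>0$ and indices $n_i\ge r_i+\delta$ such that the $n_i$-th coordinate of $\zeta_i$ is at least $\delta$. By \eqref{eq:z},
\[
\tilde\zeta_i=\mu_i\zeta_i+(1-\mu_i)\zeta^*(r_i)+O(t_i).
\]
As $\zeta^*$ has nonnegative coordinates, the $n_i$-th term of $M(r_i+t_i,\tilde\zeta_i)$ stays away from $0$. This contradicts \eqref{eq:M0}.
\end{proof}

\subsection{The change of coordinates}

\begin{proof}[Proof of Theorem~\ref{thm:Hilbert}]
Let $L_k$ be the set of settled points with $r\in K_k$, and fix $a_k\in L_k$. Let $S_k$ be the union of the segments $[a_k,x]$ with $x\in L_k$. By Lemma~\ref{lem:base}(i), $r\ge k+2$ on $S_k$. By convexity, $\|\xi-e_k\|\le1/4$ and $\|x\|\le8$ on $S_k$. So the smooth function
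\[
\chi_k(x):=\theta(r-k-1)\ \theta(2-4\|\xi-e_k\|)\ \theta(9-\|x\|)
\]
equals $1$ on $S_k$. It is globally Lipschitz by the first estimate of Lemma~\ref{lem:base}(ii), applied with $k+2$. The sets $Z_k:=\{\chi_k>0\}$ have mutual distances at least $\sqrt2-1$.

For $\eps_k\in(0,1)$ let $Q_k$ be the flow map of $\dot x=-\chi_k(x)(x-a_k)$ at time $\ln(1/\eps_k)$. This vector field is smooth and globally Lipschitz. Hence $Q_k$ is a bi-Lipschitz diffeomorphism of $X$ which preserves $Z_k$ and fixes all other points. Since $S_k$ is star-shaped with respect to $a_k$,
\begin{equation}\label{eq:squeeze}
Q_kx=a_k+\eps_k(x-a_k),\qquad x\in S_k .
\end{equation}
Let $Q$ equal $Q_k$ on $Z_k$ for each $k$, and the identity elsewhere. This is a smooth diffeomorphism of $X$ which moves points by at most $18$. Define
\[
\phi(t,\cdot):=Q\circ\phi_0(t,\cdot)\circ Q^{-1}.
\]
This semiflow is generated by a smooth vector field. It is RFC by Lemma~\ref{lem:base}(iii), and for $t\ge3$ it takes values in a fixed ball. By Proposition~\ref{prop:Mir} it is pUGAS. The continuous function $r\circ Q^{-1}$ tends to infinity along every trajectory, so there are no $\omega$-limit points.

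It remains to choose the $\eps_k$. Let $P_k:=Q_1\circ\dots\circ Q_{k-1}$, with $P_1$ the identity, and let $D_k$ be a Lipschitz constant of $P_k^{-1}$. It depends only on $\eps_1,\dots,\eps_{k-1}$. We claim that
\begin{equation}\label{eq:lower}
r(x)\le k\quad\Rightarrow\quad\varrho(x,x')\le C_kD_k\|Qx-Qx'\|\quad\text{for all }x' .
\end{equation}
Indeed, $r>k+1$ on $Z_j$ for $j\ge k$, so $Qx=P_kx$. If $x'$ lies in such a $Z_j$, put $x'':=Q_jx'$; then $\varrho(x,x'')=1$. Otherwise put $x'':=x'$. In both cases $Qx'=P_kx''$ and
\[
\varrho(x,x')\le\varrho(x,x'')\le C_k\|x-x''\|\le C_kD_k\|Qx-Qx'\| .
\]

Now choose successively $\eps_k\le2^{-k}$ such that
\[
\eps_kC_k^2D_k\le\lambda,\qquad\sigma(16\eps_k/\lambda)\le\eta_{k+1}.
\]
Consider distinct points $Qx,Qx'$ at distance $\delta$. Let $k:=\lceil\min\{r,r'\}\rceil$, let $j$ be the least index with $16\eps_j\le\lambda\delta$, and let $i:=\min\{j,k\}$. By \eqref{eq:meet}, both $\phi_0(t,x)$ and $\phi_0(t,x')$ lie in $L_i$ for all $t$ in a subset of $[3,4]$ of measure at least $\eta_i\ge\eta_j$. For these $t$, \eqref{eq:squeeze} gives
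\[
\|\phi(t,Qx)-\phi(t,Qx')\|=\eps_i\|\phi_0(t,x)-\phi_0(t,x')\| .
\]
If $i=j$, this is at most $16\eps_j\le\lambda\delta$. If $i=k$, it is at most $\eps_kC_k^2D_k\delta\le\lambda\delta$, by Lemma~\ref{lem:base}(ii) and \eqref{eq:lower}. Thus $|\Tc(Qx,Qx')|\ge\eta_j$. If $j>1$, then $\delta<16\eps_{j-1}/\lambda$, and so $\eta_j\ge\sigma(\delta)$. The theorem follows with $c:=\eta_1$.
\end{proof}

\section{One mode vs commuting modes}

We turn to switched systems $\dot x=f_i(x)$, $i=1,\dots,n$, with commuting modes. Now the mode, rather than the time, is chosen according to the pair of points. In contrast to Theorem~\ref{thm:exist}(i), an equilibrium may be absent already in the plane.

\begin{theorem}\label{thm:plane}
There is $n\in\N$ with the following property. For every $\lambda\in(0,1)$ there are $n$ commuting complete real-analytic vector fields without zeros on $\R^2$, whose time-one maps $F_1,\dots,F_n$ satisfy
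\begin{equation}\label{eq:family}
\min_{1\le i\le n}|F_i(x)-F_i(y)|\le\lambda|x-y|\qquad\text{for all }x,y .
\end{equation}
No $F_i$ has a periodic point.
\end{theorem}

The maps $F_i$ will be translations, written in suitable coordinates. Let $l_1,l_2,l_3$ be linear forms of norm one on $\R^2$ with $l_1+l_2+l_3=0$. Any three numbers with sum zero are their values at a unique vector. Put
\[
p:=\max\{l_1,l_2,l_3\},\qquad q:=p-\min\{l_1,l_2\}.
\]
The level sets of $p$ are triangles around the origin, and on each of them $q$ vanishes at one corner only. With $\delta_k:=2^{-k-2}$ define for $k\in\N$
\begin{align*}
Z_k&:=\{|p-k|<\tfrac12-\delta_k,\ q>\delta_k\},\\
S_k&:=\{|p-k|\le\tfrac12-\delta_{k-1},\ q\ge\delta_{k-1}\}.
\end{align*}
The sets $Z_k$ are open and disjoint, and $S_k$ is a compact subset of $Z_k$. Each $Z_k$ is a triangular annulus cut open at one corner, so it is diffeomorphic to $\R^2$. We use the finite set of translations
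\[
\mathcal V:=\{v\ne0:\ 4l_i(v)\in\Z\text{ and }|l_i(v)|\le66\text{ for }i=1,2,3\}.
\]
The next lemma says that a pair of points can be moved either outwards into one set $S_j$, or inwards.

\begin{lemma}\label{lem:moves}
Let $x,y\in\R^2$ and $m:=\max\{p(x),p(y)\}$. There is $v\in\mathcal V$ for which one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $x+v,\,y+v\in S_j$ for some integer $j\ge m+1/2$;
\item $\max\{p(x+v),p(y+v)\}\le m-10$, and $x,y$ do not lie in a common set $Z_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let first $x,y\in Z_k$, with $p(x)=l_i(x)$ and $p(y)=l_{i'}(y)$. Choose $v$ at which the three forms take the values $1,1,-2$ in some order, with $l_i(v)=l_{i'}(v)=1$. At both points $p$ increases by exactly $1$, and $q$ does not decrease. So (a) holds with $j=k+1$.

Now let $x,y$ not lie in a common $Z_k$, and put $m_i:=\max\{l_i(x),l_i(y)\}$. If $m_i\le m-30$ for some $i$, choose $v$ at which $l_i$ equals $20$ and the other two forms equal $-10$. Then (b) holds.

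Otherwise $m_i>m-30$ for all $i$. Exchanging $x$ and $y$ if necessary, assume $l_3(x)\ge l_3(y)$. Since the forms sum to zero, we can write $\{1,2\}=\{i,i'\}$ with $l_i(y)\ge l_i(x)$. Put $j:=\lceil m\rceil+2$. Choose $l_3(v),l_i(v)\in[2,33]\cap\frac14\Z$ such that $m_3+l_3(v)$ and $m_i+l_i(v)$ differ from $j$ by at most $1/8$. Then $l_{i'}(v)\in[-66,-4]$.

At both translated points $l_3,l_i\le j+1/8$ and $l_{i'}\le j-6$. Moreover, $l_3(x+v)$ and $l_i(y+v)$ are at least $j-1/8$. So $|p-j|\le1/8$ and $q\ge5$ at both points, and (a) holds.
\end{proof}

We now choose coordinates in which both kinds of moves contract.

\begin{proposition}\label{prop:chart}
For every $\mu\in(0,1)$ there is a smooth diffeomorphism $\Psi$ of $\R^2$ such that
\begin{equation}\label{eq:chart}
\min_{v\in\mathcal V}|\Psi(x+v)-\Psi(y+v)|\le\mu\,|\Psi(x)-\Psi(y)|\qquad\text{for all }x,y .
\end{equation}
\end{proposition}

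\begin{proof}
We take $\Psi=E\circ G\circ Q$. Here $Q$ shrinks the sets $S_k$, $G$ makes the triangles nearly round, and $E$ expands rapidly at infinity.

\textit{Step 1.} Fix diffeomorphisms $h_k:Z_k\to\R^2$ which map $S_k$ into the unit disc. Let $N_k:=h_k^{-1}(\{|z|\le2\})$. For $\eps\in(0,1]$ the map
\[
\kappa_\eps(z):=\big(\eps+(1-\eps)\theta(|z|-1)\big)z
\]
is a diffeomorphism. It equals $\eps z$ for $|z|\le1$ and $z$ for $|z|\ge2$, and its derivative is bounded uniformly in $\eps$. Given numbers $\eps_k\in(0,1]$, let $Q$ equal $h_k^{-1}\circ\kappa_{\eps_k}\circ h_k$ on $Z_k$, and the identity elsewhere. Then $Q$ is a diffeomorphism which changes $p$ by at most $1$.

\textit{Step 2.} Define
\[
\tilde p:=\ln\frac{e^{l_1}+e^{l_2}+e^{l_3}}3,\qquad G(x):=\frac{1+\tilde p(x)}{\sqrt{1+|x|^2}}\,x .
\]
The function $\tilde p$ is smooth, convex and nonnegative, with $p-2\le\tilde p\le p\le|x|$. So $G$ maps each ray from the origin onto itself with a positive derivative, and it is a diffeomorphism. From $\sqrt{1+|x|^2}\le1+|x|$ and $\tilde p\le|x|$ we get $\tilde p\le|G|\le\tilde p+1$. Hence $P:=G\circ Q$ satisfies
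\begin{equation}\label{eq:height}
\big||P(x)|-p(x)\big|\le3 .
\end{equation}

For each $N\in\N$ there is $C_N$, \emph{independent of all $\eps_k$}, such that on $\{p\le N\}$
\begin{align}
|P(x)-P(y)|&\le C_N|x-y|,\label{eq:Pup}\\
|P(x)-P(y)|&\ge|x-y|/C_N\quad\text{if $x,y$ do not lie in a common }Z_k.\label{eq:Plow}
\end{align}
As $G$ is bi-Lipschitz on compact sets, it suffices to check this for $Q$. The first bound holds because $DQ$ is bounded on the convex set $\{p\le N\}$, uniformly in the $\eps_k$. The second is trivial if neither point lies in $\bigcup_kN_k$. Otherwise we may assume $x\in N_k$ and $y\notin Z_k$, where $k\le N$. Then $Qx\in N_k$ and $Qy\notin Z_k$. So $|Qx-Qy|\ge\operatorname{dist}(N_k,\R^2\setminus Z_k)>0$, while $|x-y|$ is bounded.

\textit{Step 3.} Let $E(z):=b(|z|)z$, where $b$ is smooth, positive, nondecreasing and constant on $[0,5]$. This is a diffeomorphism. For $|z'|\le|z|$ and $a:=b(|z'|)/b(|z|)$ we have
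\[
|z-z'|\le|z-az'|+(1-a)|z'|\le|z-az'|+|z|-a|z'|\le2|z-az'| ,
\]
and therefore
\begin{equation}\label{eq:E}
|E(z)-E(z')|\ge\tfrac12\,b(|z|)\,|z-z'| .
\end{equation}
Let $\Lambda_R$ be the Lipschitz constant of $E$ on the disc of radius $R$. It depends only on $b|_{[0,R]}$. Defining $b$ successively on unit intervals, we can ensure that
\[
b(N-4)\ge2C_N^2\Lambda_{N-7}/\mu\qquad\text{for all integers }N\ge10 .
\]
Let $x,y,v$ be as in Lemma~\ref{lem:moves}(b), and put $N:=\lceil m\rceil\ge10$. By \eqref{eq:height}--\eqref{eq:E},
\[
|\Psi(x+v)-\Psi(y+v)|\le\Lambda_{N-7}C_N|x-y|\le\mu\,\frac{b(N-4)}{2C_N}|x-y|\le\mu\,|\Psi(x)-\Psi(y)| .
\]
This holds for every choice of the $\eps_k$.

\textit{Step 4.} With $E$ fixed, we choose $\eps_1,\eps_2,\dots$ successively. On the compact set $\{p\le j-1/2\}$ the map $\Psi$ depends only on $\eps_1,\dots,\eps_{j-1}$. There it satisfies $|\Psi(x)-\Psi(y)|\ge c_j|x-y|$ for some $c_j>0$. On $S_j$ we have
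\[
\Psi(x)=(E\circ G\circ h_j^{-1})(\eps_jh_j(x)),
\]
which has Lipschitz constant $O(\eps_j)$. Choose $\eps_j$ so that this constant is at most $\mu c_j$. Then \eqref{eq:chart} also holds in case (a) of Lemma~\ref{lem:moves}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Take $\Psi$ from Proposition~\ref{prop:chart} with $\mu=\lambda/2$. By Whitney's theorem \cite{Whi34}, a $C^1$ map on $\R^2$ can be approximated by a real-analytic one, together with its derivative, within any positive continuous error function. So there is a real-analytic $\tilde\Psi$ with
\[
\|D\tilde\Psi(x)-D\Psi(x)\|\ \|D\Psi(x)^{-1}\|\le1/3\qquad\text{for all }x .
\]
The derivative of $\tilde\Psi\circ\Psi^{-1}$ differs from the identity by at most $1/3$. Hence this map is a diffeomorphism which multiplies distances by factors in $[2/3,4/3]$. Thus $\tilde\Psi$ is a real-analytic diffeomorphism satisfying \eqref{eq:chart} with $2\mu=\lambda$ in place of $\mu$.

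For $v\in\mathcal V$ let $f_v(z):=D\tilde\Psi(\tilde\Psi^{-1}(z))\,v$. This vector field is real-analytic and has no zeros. Its flow is $z\mapsto\tilde\Psi(\tilde\Psi^{-1}(z)+tv)$, $t\in\R$. These flows commute and have no periodic points, and \eqref{eq:chart} is \eqref{eq:family}. The number $n$ of elements of $\mathcal V$ does not depend on $\lambda$.
\end{proof}

\begin{corollary}
Let $\dim X\ge2$ and $\lambda\in(0,1)$. There are commuting homeomorphisms $F_1,\dots,F_n$ of $X$ without fixed points such that $\min_i\|F_i(x)-F_i(y)\|\le\lambda\|x-y\|$ for all $x,y\in X$.
\end{corollary}

\begin{proof}
Write $X=\R^2\oplus W$ with a closed subspace $W$. On $\R^2$ use the maps of Theorem~\ref{thm:plane} with a factor $\lambda'$, and on $W$ multiply by $\lambda'$. The norm of $X$ is equivalent to $|z|+\|w\|$, so a sufficiently small $\lambda'$ gives the claim.
\end{proof}

\begin{remark}
On the line, commuting complete $C^1$ vector fields satisfying \eqref{eq:family} do have a common zero. Assume the contrary, and let $f$ be one of the fields which is not identically zero. On a component of $\{f\ne0\}$ all the fields are constant multiples of $f$, so a finite endpoint would be a common zero. Thus $f$ has no zeros. In the coordinate $S(x):=\int_0^xd\xi/f(\xi)$, which ranges over $\R$, all $F_i$ are translations.

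Applying \eqref{eq:family} to $0$ and $y$, we see that for large $|y|$ some $F_i$ satisfies $|F_i(y)|\le|y|-1$. Hence the oscillation of $S$ on intervals of length one is bounded by a constant $K$. Two points with $|S(x)-S(y)|>K$ can then never be brought within distance one. This contradicts the iterates of \eqref{eq:family}.
\end{remark}

\section{Conclusions}

The generalized Banach contraction theorem holds for continuous semiflows in finite dimensions. In infinite dimensions it holds under a positive lower bound on the duration of contraction, and on $\ell^2$ this bound cannot be allowed to vanish at small distances, even for smooth pUGAS systems. For continuous systems with disturbances, a non-coercive incremental Lyapunov function gives entrainment without robust forward completeness. For commuting modes, contraction of each pair by some mode does not produce an equilibrium, even for real-analytic systems in the plane. We have not optimized the number of modes in Theorem~\ref{thm:plane}. By \cite{Mil15} at least four are needed, and the minimal number remains unknown.

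\end{document}
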